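# A short proof of an inequality for polymatroid functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be an integer-valued polymatroid function on the subsets of an $n$-element set $V$, and let $t$ be an integer with $1\le t\le f(V)$. Write $\alpha$ for the number of maximal sets with $f<t$, and $\beta$ for the number of minimal sets with $f\ge t$. Boros, Elbassioni, Gurvich and Khachiyan proved that $\alpha\le\beta^{(\log t)/c}$ when $\beta\ge2$, where $c>0$ solves $2^c(n^{c/\log\beta}-1)=1$. We prove this inequality, and its stronger form for hypergraphs, by a single induction whose step is a choice between two union bounds. The binary trees and the balanced-vertex lemma of the original proof are not needed.

The argument carries over to integral boxes of dimension $n\ge 2$ with the same exponent. For set functions, a variant gives $\alpha\le(1+2\sqrt\beta)^{\log t}$. This bound does not involve $n$, and its order of growth in $\beta$ is best possible when $t$ is a fixed power of two.

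*Key words:* hypergraph, maximal independent set, polymatroid function, submodular function.

## 1 Introduction

### 1.1 Main results

Throughout, $V$ is a set with $n$ elements and logarithms are to base 2. A function $f:2^V\to\mathbb Z$ is *polymatroid* if it vanishes at $\emptyset$, is non-decreasing, and satisfies the submodular inequality

$$f(A\cup B)+f(A\cap B)\le f(A)+f(B)\qquad(A,B\subseteq V).$$

For an integer $t\ge1$, let $\mathcal A_t$ consist of the maximal sets $X$ with $f(X)<t$, and $\mathcal B_t$ of the minimal sets $X$ with $f(X)\ge t$. Put $\alpha=|\mathcal A_t|$ and $\beta=|\mathcal B_t|$. For $n,m\ge2$, let $c(n,m)$ be the positive number $c$ satisfying

$$2^c\,(n^{c/\log m}-1)=1. \tag{1}$$

Our purpose is to give a short proof of the following two theorems of Boros, Elbassioni, Gurvich and Khachiyan [2].

**Theorem 1.** *Let $f$ be polymatroid and let $t$ be an integer with $1\le t\le f(V)$. If $\beta\ge2$, then $\alpha\le\beta^{(\log t)/c(n,\beta)}$. If $\beta=1$, then $\alpha\le n$.*

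A set is *independent* in a hypergraph $\mathcal H\subseteq2^V$ if it contains no edge of $\mathcal H$. We write $\mathcal I(\mathcal H)$ for the family of maximal independent sets. As in [2], a *polymatroid separator* for $\mathcal H$ is a pair $(f,t)$, with $f$ polymatroid and $t$ a positive integer, such that $f(H)\ge t$ for every $H\in\mathcal H$.

**Theorem 2.** *If a hypergraph $\mathcal H$ with $m\ge2$ edges has a polymatroid separator $(f,t)$, then*

$$|\mathcal A_t\cap\mathcal I(\mathcal H)|\le m^{(\log t)/c(n,m)}.$$

The sets with $f<t$ are exactly the independent sets of $\mathcal B_t$, so $\mathcal A_t=\mathcal I(\mathcal B_t)$. For $\beta\ge2$, Theorem 1 is therefore the case $\mathcal H=\mathcal B_t$ of Theorem 2. If $\mathcal B_t=\{H\}$, then $\mathcal A_t=\{V\setminus\{v\}\mid v\in H\}$, and so $\alpha\le n$.

The method also yields a bound in which the number of vertices does not appear.

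**Theorem 3.** *If a hypergraph $\mathcal H$ with $m\ge1$ edges has a polymatroid separator $(f,t)$, then*

$$|\mathcal A_t\cap\mathcal I(\mathcal H)|\le(1+2\sqrt m)^{\log t}.$$

*In particular, $\alpha\le(1+2\sqrt\beta)^{\log t}$ for $1\le t\le f(V)$.*

Section 2 contains the whole proof of Theorem 2. The later sections are not needed for it: Section 3 proves Theorem 3 and discusses its sharpness, and Section 4 treats integral boxes.

### 1.2 Counting the independent sets above a given set

Fix a hypergraph $\mathcal H$ with $m$ edges and a polymatroid separator $(f,t)$ for it, and let $\mathcal S=\mathcal A_t\cap\mathcal I(\mathcal H)$. For $X\subseteq V$ define

$$N(X)=|\{S\in\mathcal S\mid S\supseteq X\}|,\qquad d(X)=\max\{t-f(X),\,0\}.$$

We call $d(X)$ the *deficit* of $X$. It is non-increasing in $X$. Since $f$ is integer-valued, $d(X)\ge1$ whenever $N(X)\ge1$.

For $v\notin X$ and $H\in\mathcal H$, write

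$$X+v=X\cup\{v\},\qquad X_{H,v}=X\cup(H\setminus\{v\}).$$

Submodularity is used only to show that these two sets share the deficit of $X$.

**Lemma 1.** *If $v\notin X$ and $H\in\mathcal H$, then $d(X+v)+d(X_{H,v})\le d(X)$.*

The induction is the following statement.

**Lemma 2.** *Let $m\ge2$ and $p=(\log m)/c(n,m)$. Then $N(X)\le d(X)^p$ for all $X\subseteq V$.*

Taking $X=\emptyset$ gives $|\mathcal S|\le t^p=m^{(\log t)/c(n,m)}$, which is Theorem 2.

The idea is as follows. If every vertex reduces the deficit substantially, we classify the members of $\mathcal S$ above $X$ by one further vertex that they contain. Otherwise some vertex $v$ leaves much of the deficit in place. By Lemma 1, all the sets $X_{H,v}$ then have small deficit, and these sets account for the members that miss $v$.

### 1.3 Related work

The proof in [2] passes through "proper mappings" from the leaves of a binary tree to $\mathcal S$. One induction shows that such a tree has at most $t$ leaves [2, Lemma 1]. A second induction builds a large tree [2, Lemma 2]. It rests on a splitting lemma [2, Lemma 10], which in turn needs the existence of a vertex that is neither too rare nor too frequent in a Sperner family [2, Lemma 9]. This construction extends a theorem of Balas and Yu [1] on graphs. It was carried to products of lattices in [3], and Elbassioni [4] uses it for real-valued functions. We know of no earlier proof of Theorem 2 that avoids the trees, and of no earlier statement of Theorem 3.

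We keep two elementary ideas from [2]. The first is to apply submodularity to two sets whose union contains an edge. The second is that a maximal independent set missing $v$ contains $H\setminus\{v\}$ for some edge $H$. Branching on a vertex, with one subproblem per edge on one side of the branch, is also familiar from the second dualization algorithm of Fredman and Khachiyan [5].

The difference is that we bound the number of sets directly and choose the vertex by the value of $f$. No family has to be split into two large parts, so no balanced vertex has to be found. We use no result of the cited papers, apart from an example in the discussion of sharpness.

## 2 Proofs

**Proof of Lemma 1.** Put $A=X+v$ and $B=X_{H,v}$. Both sets contain $X$, so the claim follows from monotonicity if $d(A)=0$ or $d(B)=0$. Otherwise, since $A\cap B=X$ and $A\cup B\supseteq H$,

$$d(A)+d(B)=2t-f(A)-f(B)\le 2t-f(A\cup B)-f(X)\le t-f(X)\le d(X).\qquad\square$$

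**Proof of Lemma 2.** There are at least two edges and none is empty, so $n\ge2$. Put $a=n^{-1/p}$. Equation (1) reads $m^{1/p}(n^{1/p}-1)=1$, or $1-a=(nm)^{-1/p}$. Thus

$$a^p=m(1-a)^p=1/n. \tag{2}$$

In particular $a\ge1/2$, and $a^p\le1/2$ then gives $p\ge1$.

We use downward induction on $|X|$. If $N(X)\le1$, the claim is immediate. Let $N(X)\ge2$. Then $d(X)\ge1$, and $X\notin\mathcal S$ because no member of $\mathcal S$ contains another.

*Case 1: $d(X+v)\le a\,d(X)$ for all $v\notin X$.* Every member of $\mathcal S$ containing $X$ contains some $X+v$. By induction and (2),

$$N(X)\le\sum_{v\notin X}N(X+v)\le n\,a^p\,d(X)^p=d(X)^p.$$

*Case 2: $d(X+v)=\lambda\,d(X)$ for some $v\notin X$ and $\lambda\in(a,1]$.* If $S\in\mathcal S$ contains $X$ but not $v$, then $S+v$ contains an edge $H$ by maximality, and so $S\supseteq X_{H,v}$. For every edge $H$, Lemma 1 gives $d(X_{H,v})\le(1-\lambda)\,d(X)<d(X)$, so $X_{H,v}$ properly contains $X$. By induction,

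$$N(X)\le N(X+v)+\sum_{H\in\mathcal H}N(X_{H,v})\le\bigl(\lambda^p+m(1-\lambda)^p\bigr)\,d(X)^p.$$

The factor in parentheses is a convex function of $\lambda$. It equals $2/n\le1$ at $\lambda=a$ by (2), and it equals $1$ at $\lambda=1$. Hence it is at most $1$ on $[a,1]$. $\square$

This completes the proof of Theorems 1 and 2.

## 3 A bound independent of the number of vertices

### 3.1 Counting pairs

To remove $n$, we count pairs of members of $\mathcal S$. We first note that for any $X\subseteq V$ and $H\in\mathcal H$,

$$\sum_{v\in H\setminus X}d(X_{H,v})\le d(X). \tag{3}$$

Indeed, let $H\setminus X=\{v_1,\dots,v_k\}$ and $X^i=X\cup\{v_1,\dots,v_i\}$. We have $X^{i-1}\cup(H\setminus\{v_i\})=X_{H,v_i}$. Lemma 1, applied to $X^{i-1}$ and $v_i$, therefore gives $d(X_{H,v_i})\le d(X^{i-1})-d(X^i)$. Summing over $i$ proves (3).

**Proof of Theorem 3.** Let $q=\log(1+2\sqrt m)>1$. We show by downward induction on $|X|$ that $N(X)\le d(X)^q$; the theorem is the case $X=\emptyset$. Write $N=N(X)$ and $D=d(X)$. As before, we may assume $N\ge2$.

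Let $S,S'$ be distinct members of $\mathcal S$ containing $X$. Choose $v\in S\setminus S'$ and an edge $H\subseteq S'+v$. Then $v\in H\setminus X$, $S\supseteq X+v$ and $S'\supseteq X_{H,v}$. Counting the ordered pairs $(S,S')$ gives

$$N(N-1)\le\sum_{H\in\mathcal H}\ \sum_{v\in H\setminus X}N(X+v)\,N(X_{H,v}). \tag{4}$$

Consider a non-zero term of (4); there is at least one. Both $d(X+v)$ and $d(X_{H,v})$ are at least 1, and their sum is at most $D$ by Lemma 1. It follows that $D\ge2$, that both sets properly contain $X$, and that the product of their deficits is at most $D^2/4$. By induction, the term is at most

$$\bigl(d(X+v)\,d(X_{H,v})\bigr)^q\le(D^2/4)^{q-1}\,D\,d(X_{H,v}).$$

Substituting this into (4) and using (3), we get

$$(N-1)^2\le m\,(D^2/4)^{q-1}D^2=4m\,(D/2)^{2q}.$$

Since $D/2\ge1$, we conclude that

$$N\le1+2\sqrt m\,(D/2)^q\le(1+2\sqrt m)(D/2)^q=D^q.\qquad\square$$

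### 3.2 Sharpness

For all integers $k\ge1$ and $l\ge2$, Section 3.1 of [2] constructs a polymatroid function with $t=2^k$, $\alpha=l^k$ and $\beta=kl(l-1)/2$. In these examples

$$\alpha\ge(2\beta/k)^{(\log t)/2}.$$

Letting $l\to\infty$ shows that, for each fixed $t=2^k$, the order of growth $\beta^{(\log t)/2}$ in Theorem 3 is best possible.

Up to a factor of at most $3^{\log t}$, Theorem 3 is Theorem 2 with $c(n,m)$ replaced by 2. By (1), we have $c(n,m)<2$ exactly when $m<n^{\sigma}$, where $\sigma=2/\log(5/4)\approx6.21$. Theorem 3 thus improves the exponent of $m$ in this range. For larger $m$, Theorem 2 is at least as strong.

## 4 Polymatroid functions on an integral box

Let $\mathcal C=\{x\in\mathbb Z^n\mid0\le x\le u\}$, where $u\in\mathbb Z_+^n$. Define polymatroid functions, separators, $\mathcal A_t$ and $\mathcal I(\mathcal H)$ as before, with the coordinatewise operations $\vee,\wedge$ and order $\le$ in place of $\cup,\cap$ and $\subseteq$.

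**Theorem 4.** *Let $n\ge2$. If a set $\mathcal H\subseteq\mathcal C$ of $m\ge2$ vectors has a polymatroid separator $(f,t)$, then*

$$|\mathcal A_t\cap\mathcal I(\mathcal H)|\le m^{(\log t)/c(n,m)}.$$

Theorems 4 and 5 of [2] have $c(2n,m)$ in the exponent. They follow from this statement, because $c(n,m)$ decreases with $n$, and because $|\mathcal A_t|\le1$ when $n=1$.

**Proof.** Define $\mathcal S$, $N$ and $d$ as in Section 1.2, and let $e_i$ be the $i$th unit vector. Suppose that $x\in\mathcal C$ has $x_i<u_i$ and that $h\in\mathcal H$ has $h_i\le x_i+1$. Let $x^{h,i}$ be obtained from $x\vee h$ by resetting its $i$th coordinate to $x_i$. The proof of Lemma 2 needs three facts, and each remains true.

(i) If $N(x)\ge2$, then $x\notin\mathcal S$. Hence every $s\in\mathcal S$ with $s\ge x$ lies above one of the at most $n$ vectors $x+e_i\in\mathcal C$.

(ii) We have $(x+e_i)\wedge x^{h,i}=x$ and $(x+e_i)\vee x^{h,i}\ge h$. The proof of Lemma 1 therefore gives $d(x+e_i)+d(x^{h,i})\le d(x)$.

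(iii) Let $x_i<u_i$, and let $s\in\mathcal S$ satisfy $s\ge x$ but not $s\ge x+e_i$. Then $s_i=x_i$, so $s+e_i\in\mathcal C$. By maximality, $s+e_i\ge h$ for some $h\in\mathcal H$. This $h$ satisfies $h_i\le x_i+1$ and $s\ge x^{h,i}$.

The two cases in the proof of Lemma 2 now apply with $x+e_i$ for $X+v$ and $x^{h,i}$ for $X_{H,v}$, by downward induction on $x_1+\dots+x_n$. They give $N(x)\le d(x)^p$ for all $x\in\mathcal C$, and the theorem is the case $x=0$. $\square$
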